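\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{booktabs}
\usepackage[Algorithm,ruled]{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newcommand*{\QEDB}{\null\nobreak\hfill\ensuremath{\blacksquare}}
\newcommand{\eps}{\varepsilon}
\newcommand{\FEFe}{FEF1$_{\eps}$}

\begin{document}

\title{Fairness for Drivers in Time Polynomial \\ in the Depth of Their Monotone Profits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Fairness for Drivers and the Depth of Monotone Profits}
\institute{}
\maketitle

\begin{abstract}
We divide customer requests among drivers who have monotone profits and whose vehicles can each service only some of the requests. Feasible complete FEF1 assignments, also known as EF1 orientations, always exist, but the known general algorithms are pseudo-polynomial. We give an algorithm that, with oracle access to the profits, runs in time polynomial in the numbers of drivers and requests and in the \emph{depth} of the profits. The depth is always smaller than the number of distinct profit values, which governs the best previous bound, and it can be exponentially smaller. We thus obtain exact FEF1 in polynomial time for integer supermodular and totally balanced profits, and for submodular profits whose curvature is bounded away from one. The previous algorithms have exponentially long runs already with three supermodular drivers. For arbitrary monotone integer profits, we give a fully polynomial scheme in which each comparison between two drivers is either exactly FEF1 or envy-free up to a factor of $1-\eps$. Exact FEF1 in polynomial time for all monotone profits remains open.
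\end{abstract}

\section{Introduction}\label{sec:intro}

In the Vehicle Routing Problem \cite{dantzig1959}, a fleet has to service a set of customer requests. When drivers earn their income from these requests, the dispatcher also decides how income is shared. Aleksandrov \cite{aleksandrov2022} modelled this decision as a fair division problem in which each driver has a monotone profit function and each vehicle is feasible for only some requests. He introduced \emph{feasible envy-freeness up to one request} (FEF1): a driver may prefer the part of another bundle that their own vehicle could service, but some single request must account for this preference. He then proved that all serviceable requests can always be assigned feasibly subject to FEF1.

His algorithm is pseudo-polynomial. It lets drivers exchange bundles along envy cycles, after which they hand back the requests that they cannot service. Work is therefore undone, and termination rests on the fact that each exchange raises some profits. The gains can be tiny, and a driver's profit can take exponentially many values.

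In this paper, we show that exchanges can always be arranged so that one driver gains a lot: they prefer their new bundle to their old one \emph{even after losing any one of its requests}. We call the number of times that a driver can improve in this way the \emph{depth} of their profit function. Example~\ref{exp:one} shows how much smaller than the number of profit values it can be.

\begin{example}\label{exp:one}
{\bf (Many values, small depth)} Suppose that request $r_j$ pays $1+2^{-j}$, for $j=1,\ldots,m$. Certain pairs of requests can share a trip, and the driver saves $1$ for each such pair in their bundle. The fractional part of the profit identifies the bundle, so there are $2^m$ profit values. However, removing a request lowers the integer part by at least $1$. If one bundle beats another after such a removal, then its profit must have a greater integer part. Hence, the depth is at most $m+\binom{m}{2}$.\QEDB
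\end{example}

\section{Profits and feasibilities}\label{sec:pf}

We work in the model of \cite{aleksandrov2022}. There are drivers $1,\ldots,n$, each with one vehicle, and a set $R$ of $m$ requests. We write $S+r$ for $S\cup\{r\}$ and $S-r$ for $S\setminus\{r\}$. Driver $i$ has a profit function $p_i:2^R\to\mathbb{R}_{\geq0}$ with $p_i(\emptyset)=0$. Throughout, profits are \emph{monotone}: $p_i(S)\leq p_i(T)$ whenever $S\subseteq T$. Algorithms access them through an oracle that returns $p_i(S)$ for given $i$ and $S$, and an oracle call counts as one step.

The \emph{marginal profit} of $r\notin S$ at $S$ is $p_i(S+r)-p_i(S)$. The function $p_i$ is \emph{supermodular} if marginal profits never decrease as $S$ grows, and \emph{submodular} if they never increase. A submodular $p_i$ has \emph{curvature} at most $c$ if every marginal profit of each $r$ is at least $(1-c)p_i(\{r\})$ \cite{conforti1984}. The function $p_i$ is \emph{totally balanced} if, for each $S$, there are numbers $(x_r)_{r\in S}$ with $\sum_{r\in S}x_r=p_i(S)$ and $\sum_{r\in T}x_r\geq p_i(T)$ for all $T\subseteq S$. Profits that arise from linear production or network flow problems are standard examples \cite{owen1975,kalai1982}.

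We let $A_i\subseteq R$ be the set of requests for which the vehicle of driver $i$ is feasible, and we put $V_r=\{i\mid r\in A_i\}$. Requests with $V_r=\emptyset$ are never assigned, so we delete them in advance. The \emph{feasible profit} of driver $i$ for $S$ is $u_i(S)=p_i(S\cap A_i)$. We let $\rho_i$ be the ratio of the greatest to the least positive value of $u_i$, with $\rho_i=1$ if there is no positive value. If profits are $L$-bit integers, then $\rho_i\leq2^L$.

\section{Contributions}\label{sec:cont}

An \emph{assignment} $(R_1,\ldots,R_n)$ consists of pairwise disjoint subsets of $R$. It is \emph{feasible} if $R_i\subseteq A_i$ for all $i$, and \emph{complete} if the bundles cover $R$. All our algorithmic results hold for any number of drivers and arbitrary sets $A_i$.

After discussing earlier work in Section~\ref{sec:rel}, we show in Section~\ref{sec:old} that the known algorithm for feasible complete FEF1 assignments has exponentially long runs with three drivers and supermodular profits: Theorem~\ref{thm:one}. Section~\ref{sec:new} contains our main result, an algorithm for all monotone profits that needs at most $m(D+1)$ polynomial-time rounds, where $D$ is the sum of the drivers' depths: Theorem~\ref{thm:two}. It can start from any feasible partial FEF1 assignment, and it lowers no driver's profit.

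In Section~\ref{sec:poly}, we derive two consequences. For all monotone integer profits, we obtain a fully polynomial scheme in which each comparison uses either the removal of one request or a factor of $1-\eps$, but never both: Theorem~\ref{thm:three}. For several classes of non-additive profits, we obtain exact FEF1 in polynomial time: Theorem~\ref{thm:four}. To our knowledge, no polynomial-time algorithm was known for these classes under arbitrary feasibilities. Table~\ref{tab:one} gives an overview. The depth can be exponential, so we do not obtain exact FEF1 in polynomial time for all monotone profits.

\begin{table}[t]
\centering
\caption{Bounds on the number of exchanges charged to one driver. The running time is polynomial in $n$, $m$ and the sum of these bounds over all drivers. The best previous general bound is the number of distinct profit values \cite{deligkas2025}, which can be $2^m$ in every row.}
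\label{tab:one}
\begin{tabular}{l@{\quad}l@{\quad}l}
\toprule
Profit function & Guarantee & Bound\\
\midrule
monotone & FEF1 & the depth $D_i$\\
monotone & \FEFe & $1+\eps^{-1}\ln\rho_i$\\
supermodular or totally balanced & FEF1 & $1+m\ln\rho_i$\\
submodular with curvature at most $1-\gamma$ & FEF1 & $m+\gamma^{-1}m^2\ln(m/\gamma)$\\
sum of $s$ non-negative bonuses & FEF1 & $s+sm\ln s$\\
minimum of $s$ additive functions & FEF1 & $sm+sm^2\ln m$\\
\bottomrule
\end{tabular}
\end{table}

\section{Some related work}\label{sec:rel}

Without feasibilities, the envy cycle elimination of Lipton et al.\ \cite{lipton2004} finds an assignment that is envy-free up to one item (EF1) in polynomial time for all monotone profits. With feasibilities and \emph{additive} profits, it suffices to let the drivers take turns in picking their best remaining feasible request. Aleksandrov \cite[Theorem~5]{aleksandrov2022} handled feasibilities and \emph{monotone} profits in pseudo-polynomial time. Deligkas et al.\ \cite{deligkas2025} studied this problem under the name of EF1 orientations. They bounded the running time of essentially the same algorithm by $O(mn^3\nu)$, where $\nu$ is the largest number of distinct values of a profit function. They obtained polynomial bounds when each driver has a constant number of feasible requests or request types, when profits are identical, and when the sets $V_r$ are laminar. Sun, Wang, and Li \cite{sun2026} considered proportional and equitable orientations, and orientations of chores.

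Hu, Mei, and Zhang \cite{hu2026}, and Lim and Teh \cite{lim2026}, gave strongly polynomial algorithms for a related fairness notion under budget and generalised assignment constraints, respectively. Their valuations are additive and their allocations may be incomplete. Our counting in Section~\ref{sec:poly} uses two ideas that appear in their work: removing one item compensates for a small multiplicative error, and the attainable values can be covered by few intervals that are short on a logarithmic scale.

Our algorithm keeps the outer loop of \cite{aleksandrov2022,deligkas2025}. Defining edges through a bundle \emph{together with} an unassigned item is familiar from work on envy-freeness up to any item \cite{chaudhury2021}. Letting each driver point to a favourite bundle goes back to top trading cycles \cite{shapley1974}, which Bhaskar, Sricharan, and Vaish \cite{bhaskar2021} used in envy cycle elimination. What we add is a way of choosing cycles (Lemma~\ref{lem:cycles}) such that the new request is placed on one of the traded bundles. This is the source of the large gain.

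\section{The feasible envy graph algorithm}\label{sec:old}

We first recall the fairness notion and explain why a better analysis of the known algorithm would not suffice. Given an assignment, we write $F_{ik}=R_k\cap A_i$.

\begin{definition}[\cite{aleksandrov2022}]
An assignment is {\em FEF1} if, for all drivers $i,k$ with $F_{ik}\neq\emptyset$, there is $r\in F_{ik}$ such that $p_i(F_{ii})\geq p_i(F_{ik}-r)$.
\end{definition}

Driver $i$ \emph{envies} driver $k$ if $u_i(R_k)>u_i(R_i)$. In each round, the algorithm of \cite{aleksandrov2022,deligkas2025} takes any unassigned request $r$ and gives it to any driver in $V_r$ whom no driver in $V_r$ envies. It then passes bundles backwards along envy cycles until none is left, and it unassigns the requests that are infeasible for their new holders. We show that some of these permitted choices lead to very long runs.

\begin{theorem}\label{thm:one}
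There are settings with three drivers, $m$ requests, and supermodular $O(m)$-bit integer profits in which the feasible envy graph algorithm has a run with $2^{\Omega(m)}$ cycle eliminations.
\end{theorem}

\begin{proof}
Fix $k\geq1$. For $j\in\{1,2\}$, let $U_j$ consist of two disjoint blocks of $2k$ requests each and one further request $e_j$. The sets $U_1$ and $U_2$ are disjoint, so $m=8k+2$. Put $A_1=U_1$, $A_2=U_2$ and $A_3=U_1\cup U_2$. Let $T=2\binom{2k}{k}$. List as $S^j_1,\ldots,S^j_T$ the $k$-subsets of the two blocks of $U_j$, alternating between the blocks. Consecutive sets in this list are disjoint.

Let $\Lambda=2T+2$. Given a ground set, a size $s\geq1$, and an integer label $\lambda(S)\in[0,\Lambda]$ for each $s$-subset $S$, define
\[
g(S)=\begin{cases}
0&\text{if }|S|<s,\\
\lambda(S)&\text{if }|S|=s,\\
\Lambda\cdot3^{|S|-s}&\text{if }|S|>s.
\end{cases}
\]
Consider the marginal profit of a request that brings a set to size $z$. It is $0$ for $z<s$, lies in $[0,\Lambda]$ for $z=s$, lies in $[2\Lambda,3\Lambda]$ for $z=s+1$, and equals $2\Lambda\cdot3^{z-s-1}$ for $z\geq s+2$. Hence, $g$ is monotone and supermodular.

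Let $g_j$ be this function on $U_j-e_j$ with $s=k$ and $\lambda(S^j_t)=t$. Let $h_j$ be this function on $U_j$ with $s=k+1$ and $\lambda(S^j_t+e_j)=2t+j$. All other labels are $0$. The profits are
\[
p_j(S)=g_j(S\cap(U_j-e_j))\ \text{ for }j\in\{1,2\},\qquad p_3(S)=h_1(S\cap U_1)+h_2(S\cap U_2).
\]
They are monotone and supermodular, and their values are $O(m)$-bit integers.

The run first gives $S^1_1$ to driver $1$ and $S^2_1$ to driver $2$, which creates no envy. It then has one stage $(t,j)$ for each $1\leq t<T$ and $j\in\{1,2\}$, in increasing order of $2t+j$. We maintain that, at the start of stage $(t,j)$, there is no envy, driver $j$ holds $S^j_t$, and driver $3$ holds no request of $U_j$ and has a profit below $2t+j$. This is true for the first stage.

In stage $(t,j)$, give $e_j$ to driver $j$. Now driver $3$ envies driver $j$, and there is no other envy. Next, give the requests of $S^j_{t+1}$, all of which are unassigned, one at a time to driver $3$. This is permitted, because driver $j$ has feasible profit $0$ for the bundle of driver $3$ until the last of them has been added. These requests change neither the profit of driver $3$ nor any feasible profit of driver $3-j$.

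After the last addition, driver $j$ envies driver $3$, since $t+1>t$. The only envy cycle is between these two drivers, so they swap bundles. The swap leaves no envy. Driver $j$ keeps $S^j_{t+1}$ and hands back the requests of $U_{3-j}$. Driver $3$ holds $S^j_t+e_j\subseteq U_j$, with profit $2t+j$. The conditions for the next stage therefore hold.

There are $2(T-1)\geq2^k$ stages, and each of them eliminates a cycle.\QEDB
\end{proof}

By contrast, the algorithm of the next section runs in polynomial time on these settings, whatever choices it makes (Theorem~\ref{thm:four}).

\section{Feasible complete FEF1 assignments with few exchanges}\label{sec:new}

We treat exact and approximate fairness together, by means of a parameter $\eps\in[0,1)$.

\begin{definition}
An assignment is {\em \FEFe} if, for all drivers $i,k$ with $F_{ik}\neq\emptyset$, we have $p_i(F_{ii})\geq p_i(F_{ik}-r)$ for some $r\in F_{ik}$, or $p_i(F_{ii})\geq(1-\eps)p_i(F_{ik})$.
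\end{definition}

By monotonicity, FEF1$_0$ is exactly FEF1. For $S\subseteq R$ and $F=S\cap A_i$, we define the \emph{reduced profit} by $d_i(S)=0$ if $F=\emptyset$, and otherwise by
\[
d_i(S)=\min\Bigl\{(1-\eps)p_i(F),\ \min_{r\in F}p_i(F-r)\Bigr\}.
\]
Thus, an assignment is \FEFe\ if and only if $u_i(R_i)\geq d_i(R_k)$ for all $i,k$. We will use three properties of reduced profits.
\begin{enumerate}
\item[(P1)] $d_i(S)=d_i(S\cap A_i)\leq(1-\eps)u_i(S)$.
\item[(P2)] $d_i(S+r)\leq u_i(S)$ for each $r\notin S$.
\item[(P3)] $d_i(S)\leq d_i(T)$ whenever $S\subseteq T$.
\end{enumerate}
Property (P1) is immediate. For (P2), remove $r$ if $r\in A_i$, and use (P1) otherwise. For (P3), we may assume $\emptyset\neq S\subseteq T\subseteq A_i$. For each $r\in T$, there is $r'\in S$ with $S-r'\subseteq T-r$: take $r'=r$ if $r\in S$, and any $r'\in S$ otherwise. Property (P3) now follows from the monotonicity of $p_i$.

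\begin{definition}
A {\em chain of length $\ell$} for driver $i$ is a sequence $S_0,\ldots,S_\ell$ of subsets of $A_i$ with $d_i(S_t)>p_i(S_{t-1})$ for $t=1,\ldots,\ell$. We let $D_i^\eps$ be the greatest length of such a chain, and $D^\eps=\sum_iD_i^\eps$. The {\em depth} of $p_i$ is $D_i=D_i^0$, and $D=D^0$.
\end{definition}

The sets in a chain need not be nested. Profits strictly increase along a chain, and reduced profits do not increase with $\eps$. Hence, $D_i^\eps\leq D_i$, and $D_i$ is less than the number of distinct values of $u_i$.

\subsection{Choosing the cycles}

Suppose that a request $r$ cannot be added to any bundle without violating fairness. Trading along arbitrary cycles will eventually make room for $r$. However, this room may appear at a driver who took no part in the trades and gains nothing from $r$. The next lemma lets us make room at one of the traded bundles.

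\begin{lemma}\label{lem:cycles}
Let $G$ be a non-empty directed graph without loops, with real edge weights $w$, in which every vertex has an incoming edge. In polynomial time, we can find vertex-disjoint directed cycles and a vertex $b$ on one of them with the following property. Every in-neighbour $c$ of $b$ lies on one of the cycles, and its successor $\sigma(c)$ on that cycle satisfies $w(c,\sigma(c))\geq w(c,b)$.
\end{lemma}

\begin{proof}
A \emph{source component} of a directed graph is a strongly connected component that no edge enters from outside. Every non-empty graph has one. If there are no loops and every vertex has an incoming edge, then a source component has at least two vertices.

We construct vertex sets $K_1\supset K_2\supset\cdots$, each of which has at least two vertices and induces a strongly connected subgraph. Let $K_1$ be a source component of $G$. Given $K_t$, each $c\in K_t$ \emph{selects} a heaviest edge among those from $c$ to $K_t$. Such an edge exists by strong connectivity. The selected edges contain a cycle $C_t$, which we also regard as a vertex set. If $K_t\setminus C_t$ is non-empty and each of its vertices has an in-neighbour in $K_t\setminus C_t$, we let $K_{t+1}$ be a source component of the subgraph induced by $K_t\setminus C_t$ and continue. Otherwise, we stop.

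By induction, every in-neighbour of a vertex of $K_t$ lies in
\begin{equation}\label{eq:in}
K_t\cup C_1\cup\cdots\cup C_{t-1}.
\end{equation}
This holds for $t=1$ by the choice of $K_1$. For the step, an in-neighbour of a vertex of $K_{t+1}\subseteq K_t$ lies in $C_1\cup\cdots\cup C_t$ or in $K_t\setminus C_t$. In the latter case, it lies in $K_{t+1}$, because this is a source component.

Suppose that we stop at index $t$. We will output $C_1,\ldots,C_{t-1}$, one further cycle inside $K_t$, and a vertex $b$ on that last cycle. These cycles are disjoint. If an in-neighbour $c$ of $b$ lies on $C_s$ with $s\leq t$, then the edge of $C_s$ leaving $c$ weighs at least $w(c,b)$, because $b\in K_t\subseteq K_s$. By (\ref{eq:in}), it remains to choose $b$ and the last cycle so that each in-neighbour of $b$ in $K_t$ either keeps its edge of $C_t$ or is followed by $b$.

\emph{Case 1}: $C_t$ covers $K_t$. Take $C_t$ as the last cycle, and take any of its vertices as $b$.

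\emph{Case 2}: Some $b\in K_t\setminus C_t$ has no in-neighbour in $K_t\setminus C_t$. Let $P$ be a shortest path inside $K_t$ from $b$ to $C_t$. Only its last vertex, say $c_1$, lies on $C_t$. Write $C_t$ as $c_1\to c_2\to\cdots\to c_q\to c_1$. By strong connectivity, $b$ has an in-neighbour in $K_t$, and all such in-neighbours lie on $C_t$. Let $c_h$ be the one with the greatest index. As the last cycle, take $P$ followed by $c_1\to\cdots\to c_h\to b$. Then $c_h$ is followed by $b$. Every other in-neighbour of $b$ in $K_t$ is some $c_j$ with $j<h$, and it keeps its edge of $C_t$.

Each iteration discards at least two vertices and takes polynomial time.\QEDB
\end{proof}

\subsection{The algorithm}

We change the feasible envy graph algorithm in two places.

\begin{center}
\fbox{\begin{minipage}{0.95\columnwidth}
{\bf Modification 1 (Objection Graph)}: For an unassigned request $r$, the \emph{objection graph} $G_r$ has vertex set $V_r$. It has an edge $(i,k)$ if $d_i(R_k+r)>u_i(R_i)$, that is, if driver $i$ would object to the bundle $R_k+r$. This edge has weight $u_i(R_k)$.
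\end{minipage}}
\end{center}

By (P2), every edge $(i,k)$ of $G_r$ satisfies
\begin{equation}\label{eq:edge}
u_i(R_k)\geq d_i(R_k+r)>u_i(R_i).
\end{equation}
In particular, $G_r$ has no loops.

\begin{center}
\fbox{\begin{minipage}{0.95\columnwidth}
{\bf Modification 2 (Exchange with Insertion)}: Bundles are exchanged only when every vertex of $G_r$ has an incoming edge. In that case, we take the cycles and the vertex $b$ from Lemma~\ref{lem:cycles}, add $r$ to the bundle of $b$, and give each driver on the cycles the feasible part of their successor's bundle.
\end{minipage}}
\end{center}

Algorithm~\ref{alg:one} combines these modifications. It does not need to know the depths.

\begin{algorithm}[t]
\caption{A feasible complete \FEFe\ assignment.}\label{alg:one}
\textbf{Input}: $R$, $(p_i)_n$, $(A_i)_n$, $\eps$, and a feasible \FEFe\ assignment $(R_1,\ldots,R_n)$, e.g.\ the empty one\\
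\textbf{Output}: a feasible complete \FEFe\ assignment
\begin{algorithmic}[1]
\Procedure{Feasible-Objection-Graph}{}
\While{some request is unassigned}
\State pick any unassigned request $r$ and compute $G_r$ \Comment{Modification 1}
\State $\sigma\gets$ the identity permutation of the drivers
\If{some vertex of $G_r$ has no incoming edge} \Comment{plain round}
\State $b\gets$ any such vertex
\Else \Comment{exchange round}
\State apply Lemma~\ref{lem:cycles} to $G_r$ to obtain cycles and a vertex $b$ \Comment{Modification 2}
\State $\sigma(i)\gets$ the successor of $i$, for each $i$ on these cycles
\EndIf
\State $B_b\gets R_b+r$, and $B_k\gets R_k$ for each $k\neq b$
\State $R_i\gets B_{\sigma(i)}\cap A_i$ for each driver $i$ \Comment{the rest becomes unassigned}
\EndWhile
\State \Return $(R_1,\ldots,R_n)$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:two}
For arbitrary feasibilities, monotone profits, and $\eps\in[0,1)$, Algorithm~\ref{alg:one} returns a feasible complete \FEFe\ assignment in which no driver has a lower profit than in the input assignment. It makes at most $D^\eps$ exchange rounds and at most $m(D^\eps+1)$ rounds in total. Each round uses $O(n(n+m))$ oracle calls and a number of other operations polynomial in $n$ and $m$.

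In particular, a feasible complete FEF1 assignment can be computed with $O(nm(n+m)(D+1))$ oracle calls.
\end{theorem}

\begin{proof}
Consider a round for request $r$ that starts from a feasible \FEFe\ assignment $(R_1,\ldots,R_n)$. Let $R'_i=B_{\sigma(i)}\cap A_i$ be the new bundles. The sets $B_k$ are disjoint and $\sigma$ is a permutation, so $(R'_1,\ldots,R'_n)$ is a feasible assignment.

We first check that no profit decreases. For each driver $i$, either $\sigma(i)=i$ or $(i,\sigma(i))$ is an edge of $G_r$. By monotonicity and (\ref{eq:edge}),
\begin{equation}\label{eq:up}
u_i(R'_i)=u_i(B_{\sigma(i)})\geq u_i(R_{\sigma(i)})\geq u_i(R_i).
\end{equation}

We next check that the new assignment is \FEFe. Each new bundle is contained in some $B_k$. By (P3), it is enough to prove $u_i(R'_i)\geq d_i(B_k)$ for all $i,k$. For $k\neq b$, this follows from (\ref{eq:up}) and $u_i(R_i)\geq d_i(R_k)$. For $k=b$, there are three cases.

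\emph{Case 1}: $i\notin V_r$. By (P1), $d_i(B_b)=d_i(R_b)\leq u_i(R_i)\leq u_i(R'_i)$.

\emph{Case 2}: $i\in V_r$, and $(i,b)$ is not an edge. By the definition of $G_r$, we have $d_i(B_b)\leq u_i(R_i)\leq u_i(R'_i)$. This case includes $i=b$.

\emph{Case 3}: $(i,b)$ is an edge. The round is then an exchange round. By (\ref{eq:up}), Lemma~\ref{lem:cycles}, and (P2), in this order,
\[
u_i(R'_i)\geq u_i(R_{\sigma(i)})\geq u_i(R_b)\geq d_i(R_b+r)=d_i(B_b).
\]
By induction, the assignment is feasible and \FEFe\ after every round.

We now count the exchange rounds. In such a round, $b$ lies on one of the cycles. Let $a$ be its predecessor, so that $(a,b)$ is an edge and $R'_a=(R_b+r)\cap A_a$. By (P1) and the definition of an edge,
\begin{equation}\label{eq:gain}
d_a(R'_a)=d_a(R_b+r)>u_a(R_a).
\end{equation}
We charge the round to driver $a$. Fix a driver $i$. Let $S_0$ be their input bundle, and let $S_t$ be their bundle just after the $t$-th round charged to them. By (\ref{eq:up}), their profit just before that round is at least $p_i(S_{t-1})$. By (\ref{eq:gain}), we get $d_i(S_t)>p_i(S_{t-1})$. The sets $S_0,S_1,\ldots$ therefore form a chain, and driver $i$ is charged at most $D_i^\eps$ times. Hence, there are at most $D^\eps$ exchange rounds.

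Cut the run after each exchange round. This gives at most $D^\eps+1$ segments. A plain round assigns its request and unassigns nothing, so the rounds of one segment pick distinct requests. Each segment thus has at most $m$ rounds. The algorithm stops within $m(D^\eps+1)$ rounds, and the assignment is then complete.

Finally, computing $d_i(R_k+r)$ and $u_i(R_k)$ takes $O(|R_k|+1)$ oracle calls. Summing over all $i,k$ gives $O(n(n+m))$ calls to build $G_r$. The remaining work in a round is polynomial by Lemma~\ref{lem:cycles}.\QEDB
\end{proof}

For $\eps=0$, the algorithm uses profits only to compare two bundles from the viewpoint of one driver. It can therefore also be run when drivers report preferences rather than numbers.

\section{Feasible complete assignments in polynomial time}\label{sec:poly}

By Theorem~\ref{thm:two}, polynomial running times follow from bounds on the lengths of chains. We derive these bounds from one observation.

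\begin{lemma}\label{lem:count}
Let $\delta\in(0,1]$ and $\rho\geq1$. Suppose that $d_i(S)\leq(1-\delta)p_i(S)$ for all $S\subseteq A_i$, and that the positive values of $u_i$ are covered by $q$ intervals of the form $[x,\rho x]$ with $x>0$. Then $D_i^\eps\leq q(1+\delta^{-1}\ln\rho)$.
\end{lemma}

\begin{proof}
In a chain $S_0,\ldots,S_\ell$, we have $0\leq p_i(S_{t-1})<d_i(S_t)\leq e^{-\delta}p_i(S_t)$ for each $t\geq1$. The values $p_i(S_1),\ldots,p_i(S_\ell)$ are thus positive, and each exceeds the previous one by a factor greater than $e^\delta$. An interval $[x,\rho x]$ contains at most $1+\delta^{-1}\ln\rho$ of them.\QEDB
\end{proof}

\subsection{\texorpdfstring{\FEFe}{Approximate FEF1}}

For $\eps>0$, we need no structural assumption beyond monotonicity.

\begin{theorem}\label{thm:three}
For arbitrary feasibilities, monotone profits, and $\eps\in(0,1)$, we have $D_i^\eps\leq1+\eps^{-1}\ln\rho_i$ for each driver $i$. Hence, for monotone $L$-bit integer profits given by oracles, Algorithm~\ref{alg:one} returns a feasible complete \FEFe\ assignment in time polynomial in $n$, $m$, $L$ and $1/\eps$.
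\end{theorem}

\begin{proof}
By (P1), Lemma~\ref{lem:count} applies with $\delta=\eps$, $q=1$ and $\rho=\rho_i$. The second claim follows from $\rho_i\leq2^L$ and Theorem~\ref{thm:two}.\QEDB
\end{proof}

For comparison, one could round the profits to powers of $1-\eps$ and run the earlier algorithm. This guarantees only $p_i(F_{ii})\geq(1-\eps)p_i(F_{ik}-r)$ for some $r$, so a single comparison may need both the factor and the removal. That condition does not imply FEF1 even for additive profits, however small $\eps>0$ is: let $p_i(F_{ii})=1-\eps$, and let $F_{ik}$ consist of two requests of profit $1$ (cf.\ \cite{lim2026}). This comparison violates \FEFe\ as well.

\subsection{FEF1}

We now take $\eps=0$. The next theorem concerns one driver at a time, so a fleet may mix profits from different classes.

\begin{theorem}\label{thm:four}
For arbitrary feasibilities, the depth of a monotone profit function $p_i$ satisfies the following bounds.
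\begin{enumerate}
\item[(a)] If $p_i$ is supermodular or totally balanced, then $D_i\leq1+m\ln\rho_i$.
\item[(b)] Let $\gamma\in(0,1]$. Suppose that there are weights $w_r\geq0$ such that
\[
\gamma w_r\leq p_i(S+r)-p_i(S)\leq w_r\quad\text{for all }S\subseteq A_i\text{ and }r\in A_i\setminus S.
\]
Then $D_i\leq m+\gamma^{-1}m^2\ln(m/\gamma)$. This applies to every submodular $p_i$ with curvature at most $1-\gamma$.
\item[(c)] Suppose that $p_i$ is a sum of $s$ bonuses, i.e.\ $p_i(S)=\sum_{j:\,T_j\subseteq S}w_j$ for non-empty sets $T_1,\ldots,T_s$ and weights $w_1,\ldots,w_s\geq0$. Then $D_i\leq s+sm\ln s$.
\item[(d)] If $p_i$ is the minimum of $s$ non-negative additive functions, then $D_i\leq sm+sm^2\ln m$.
\item[(e)] Replacing $p_i$ by $\varphi\circ p_i$, where $\varphi$ is non-decreasing and $\varphi(0)=0$, does not increase the depth.
\end{enumerate}
Consequently, with oracle access, Algorithm~\ref{alg:one} returns a feasible complete FEF1 assignment in time polynomial in $n$, $m$ and $L$ for $L$-bit integer profits as in (a). For profits as in (b), (c) or (d), its number of operations is polynomial in $n$, $m$, $1/\gamma$ and $s$, regardless of the magnitudes of the profits.
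\end{theorem}

\begin{proof}
For $\gamma\in(0,1]$, consider the condition
\begin{equation}\label{eq:elastic}
\sum_{r\in S}\bigl(p_i(S)-p_i(S-r)\bigr)\geq\gamma\,p_i(S)\quad\text{for all }S\subseteq A_i.
\end{equation}
If it holds and $S\neq\emptyset$, then some term of the sum is at least $\gamma p_i(S)/m$. Hence, $d_i(S)\leq(1-\gamma/m)p_i(S)$ for all $S\subseteq A_i$, and Lemma~\ref{lem:count} applies with $\delta=\gamma/m$. In each of (a)--(d), we verify (\ref{eq:elastic}) and specify $q$ and $\rho$.

(a) Write $p_i(S)$ as the sum of the marginal profits obtained by adding the requests of $S$ one at a time. If $p_i$ is supermodular, the term for $r$ is at most $p_i(S)-p_i(S-r)$. If $p_i$ is totally balanced, the numbers $(x_r)_{r\in S}$ from the definition satisfy $p_i(S)-p_i(S-r)\geq x_r$ and sum to $p_i(S)$. In both cases, (\ref{eq:elastic}) holds with $\gamma=1$. Take $q=1$ and $\rho=\rho_i$.

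(b) Put $w(S)=\sum_{r\in S}w_r$. Adding requests one at a time gives $\gamma w(S)\leq p_i(S)\leq w(S)$. The left side of (\ref{eq:elastic}) is at least $\gamma w(S)\geq\gamma p_i(S)$. If $p_i(S)>0$ and $r$ has the greatest weight in $S$, then $w_r>0$ and $p_i(S)\in[\gamma w_r,mw_r]$. Take $q=m$ and $\rho=m/\gamma$. For a submodular function with curvature at most $1-\gamma$, the hypothesis holds with $w_r=p_i(\{r\})$.

(c) A bonus with $T_j\subseteq S$ contributes $|T_j|w_j\geq w_j$ to the left side of (\ref{eq:elastic}), so the condition holds with $\gamma=1$. A positive value $p_i(S)$ lies in $[w_j,sw_j]$, where $w_j$ is the greatest bonus earned by $S$. Take $q=\rho=s$.

(d) For each $S$, the coefficients of an additive function that attains the minimum at $S$ serve as the numbers $x_r$. So $p_i$ is totally balanced, and (\ref{eq:elastic}) holds with $\gamma=1$. A positive value $p_i(S)$ lies in $[x,mx]$, where $x=\max_{r\in S}x_r$ is one of at most $sm$ coefficients. Take $q=sm$ and $\rho=m$.

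(e) The inequality $\varphi(p_i(S_t-r))>\varphi(p_i(S_{t-1}))$ implies $p_i(S_t-r)>p_i(S_{t-1})$. Thus, for $\eps=0$, every chain for $\varphi\circ p_i$ is a chain for $p_i$.

The running times follow from Theorem~\ref{thm:two}.\QEDB
\end{proof}

Part (e) allows, for instance, a cap on a driver's earnings. Part (b) also covers profits that account for routing costs and need be neither submodular nor supermodular.

\begin{example}\label{exp:two}
{\bf (Fares minus routing costs)} Let requests be points in a metric space, and let driver $i$ have a depot $o_i$. Request $r$ pays the driver a fare $w_r$. For $S\subseteq A_i$, the profit is the sum of the fares in $S$ minus the length of a shortest closed tour through $o_i$ and $S$. Suppose that each feasible request leaves a margin of $\gamma$ when serviced alone, i.e.\ $2\,\mathrm{dist}(o_i,r)\leq(1-\gamma)w_r$. By the triangle inequality, adding $r$ lengthens a shortest tour by at least $0$ and at most $2\,\mathrm{dist}(o_i,r)$. Every marginal profit of $r$ therefore lies in $[\gamma w_r,w_r]$. If all drivers are of this kind, Algorithm~\ref{alg:one} finds a feasible complete FEF1 assignment with a number of tour evaluations polynomial in $n$, $m$ and $1/\gamma$.\QEDB
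\end{example}

\section{Future directions}\label{sec:fut}

The main open question is whether exact FEF1 can be reached in polynomial time for all monotone profits. Theorem~\ref{thm:two} does not answer it, even for submodular profits. To see this, take two copies of each of $q$ kinds of request, and let kind $j\in\{0,\ldots,q-1\}$ pay $2^j$ once if at least one copy is serviced. The bundles that contain both copies or no copy of each kind form a chain of length $2^q-1$. Further progress has to deal with such bundles, in which every single request is redundant.

Other directions are a dependence on $\log(1/\eps)$ instead of $1/\eps$ in Theorem~\ref{thm:three}, and feasibility constraints on whole bundles, such as capacities and time windows.

\end{document}
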